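\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\newcommand{\qed}{\hfill\rule{2mm}{3mm}\vspace{4mm}}
\def\EE{\mathbb{E}}\def\PP{\mathbb{P}}\def\ZZ{\mathbb{Z}}
\def\X{\mathcal{X}}\def\Poi{\mathrm{Poi}}

\title{A Short Proof of Filter Convergence in a Pollution Model with a Dini Continuous Observation Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a river polluted at Poisson times from an unknown site, Liang, Xiong and Zhao state that the filter computed with estimated parameters approaches the optimal filter in time average. We give a short self-contained proof when the bounded observation function is Dini continuous (for instance, H\"older) and the initial mass has finite mean. Under these assumptions the convergence holds without time averaging and for every consistent estimator. The original statement allows any bounded continuous observation function, and we do not prove it in that generality. We also show that the total variation ergodicity used in the original proof is false.
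\end{abstract}

\section{Introduction}
We study the filtering model of Liang, Xiong and Zhao \cite{LXZ}. A chemical enters the river $[0,1]$ at a site $\beta$, at the jump times of a Poisson process of rate $\lambda$. Its concentration solves
\begin{equation}\label{signal}
dU=(a\partial_x^2U+b\partial_xU-\alpha U)\,dt+\delta_\beta\,dN_{\lambda t},
\qquad \partial_xU(t,0)=\partial_xU(t,1)=0,
\end{equation}
where $a,\alpha>0$. The parameter $\theta=(\beta,\lambda)$ lies in $\Theta=(0,1)\times(0,M]$, and its true value $\theta_0=(\beta_0,\lambda_0)$ is unknown. At the times $t_i=i\Delta$ one records
\[
Y_i=h(\langle U_{t_i},\phi_0\rangle)+\varepsilon_i,\qquad
\langle U_t,\phi_0\rangle=\int_0^1\phi_0(x)U(t,x)\,dx .
\]
Here $\phi_0$ is a continuous function or a Dirac mass, the $\varepsilon_i$ are standard normal, and $U_0,N,\varepsilon_1,\varepsilon_2,\dots$ are independent.

Let $\X$ be the set of finite measures on $[0,1]$ with the weak topology, and write $|u|$ for the mass of $u\in\X$. The optimal filter $\Pi_j$ is the law of $U_{t_j}$ given $Y_1,\dots,Y_j$. The approximating filter $\Pi^n_j$ comes from the same Bayes formula, with an estimator $\hat\theta_n$ in place of $\theta_0$. The main result of \cite{LXZ}, Theorem 3.7, states that for bounded continuous $h$ and $\phi\in C_b(\X)$,
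\begin{equation}\label{goal}
\frac1k\sum_{j=1}^k\big|\langle\Pi^n_j,\phi\rangle-\langle\Pi_j,\phi\rangle\big|^2\to0
\quad\text{in probability}
\end{equation}
as $n,k\to\infty$ with $n\le k$. We prove (\ref{goal}) under two assumptions, which are in force throughout.
\begin{itemize}
\item[(A1)] $H=\sup|h|<\infty$, and $\omega(r)=\sup_{|x-x'|\le r}|h(x)-h(x')|$ satisfies $\int_0^1\omega(r)\,dr/r<\infty$.
\item[(A2)] $\EE|U_0|<\infty$.
\end{itemize}
Condition (A2) is not stated in \cite{LXZ}, but it is used in the proof of Theorem 3.5(i) there. The Dini condition (A1) is a real restriction. \emph{Our result therefore falls short of the full statement of \cite{LXZ}: we neither prove nor disprove (\ref{goal}) for merely continuous $h$.}

The argument of \cite{LXZ} follows the occupation measure method of Budhiraja and Kushner \cite{BK}, which requires a unique invariant measure for the signal-filter pair. For this it appeals to a theorem of van Handel \cite{vH1}, \cite[Theorem 1.6]{vH3} on signals that converge in total variation. Theorem \ref{singular} below shows that the present signal does not converge in this sense. Nor does a filter automatically forget its initial condition when the signal does \cite[Theorem 1.8]{vH3}. So that argument has a gap, and we know of no complete proof for general continuous $h$. The closest earlier work on such signals is by Tong and van Handel \cite{TvH}. They derive filter stability in infinite dimension from an asymptotic coupling, under a quantitative continuity assumption on the observations.

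Our proof uses no invariant measure of the filter, no occupation measures and no stability theorem. It rests on one observation: under every posterior, whatever the parameter, the releases are dominated by the same Poisson process. Two independent posterior samples of the river are therefore, from time to time, almost clean together. From such a time on, both filters are close to filters started from the empty river, and these depend continuously on $\theta$.

The ingredients are known. Poisson domination of point processes with bounded conditional intensity is found in Georgii and K\"uneth \cite{GK}. Condition (A1) plays the part of summable variation, as in Walters \cite{W}. Two-copy arguments for filters appear in Douc et al.\ \cite{DFMP}, and forgetting is combined with finite-window approximation in \cite{BK} and van Handel \cite{vH2}. We prove the forms that we need.

Section 2 treats the signal and the moment estimator. Section 3 proves the convergence of the filter, and Section 4 says what remains open.

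\section{Statistical estimation}
The operator $a\partial_x^2+b\partial_x$ with Neumann conditions is symmetric for $w(dx)=e^{bx/a}dx$. Let $\psi_p$ be its orthonormal eigenfunctions, with eigenvalues $-\sigma_p\to-\infty$. The kernel $P_t(y,x)=\sum_pe^{-\sigma_pt}\psi_p(y)\psi_p(x)$ is continuous for $t>0$ and is a Markov transition density with respect to $w$.

We identify the profile $U(t,\cdot)$ with the measure $U(t,x)w(dx)$. Using $dx$ instead amounts to a homeomorphism of $\X$ and does not affect (\ref{goal}). The solution of (\ref{signal}), normalized as in \cite{KX,LXZ}, is
\begin{equation}\label{mild}
U_t=S_tU_0+\sum_{0<\tau\le t}S_{t-\tau}\delta_\beta,\qquad
S_tu(dx)=e^{-\alpha t}\Big(\int P_t(y,x)u(dy)\Big)w(dx),
\end{equation}
where $\tau$ runs over the release times. We ignore the null event of a release at some $t_i$.

Put $\rho=e^{-\alpha\Delta}$ and $g_t(y)=\langle S_t\delta_y,\phi_0\rangle$. Both $S_t\delta_y$ and $g_t(y)$ are continuous in $(t,y)$ for $t>0$. Since $S_t$ is a semigroup, with $K=\rho^{-1}\sup|g_\Delta|$ we have
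\begin{equation}\label{decay}
|S_tu|=e^{-\alpha t}|u|,\qquad
|\langle S_tu,\phi_0\rangle|\le Ke^{-\alpha t}|u|\quad(t\ge\Delta).
\end{equation}

Extend the releases and the $\varepsilon_i$ to all negative times. Then $\bar U_t=\sum_{\tau\le t}S_{t-\tau}\delta_\beta$ is a stationary solution, with $\EE|\bar U_t|=\lambda/\alpha$. The next result shows that formula (3.4) of \cite{LXZ} fails for it. It is not used later.

\begin{theorem}\label{singular}
For every $t>0$, the conditional law of $\bar U_t$ given $\bar U_0$ is almost surely singular with respect to the law of $\bar U_t$.
\end{theorem}
\noindent{\bf Proof.}
We have $\psi_p(\beta)\ne0$ for infinitely many $p$. Otherwise $P_s(\beta,\cdot)$ would stay bounded as $s\to0$, whereas $S_s\delta_\beta\to\delta_\beta$. For these $p$, the measure $\bar U_t$ determines
\[
z_p=\frac1{\psi_p(\beta)}\int\psi_p\,d\bar U_t=\sum_{\tau\le t}e^{-(\alpha+\sigma_p)(t-\tau)} .
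\]
As $p\to\infty$, $-\sigma_p^{-1}\log z_p$ tends to the age of the latest release. Subtracting its term and repeating, we recover every release before $t$. Thus $\bar U_0=\Psi(\bar U_t)$ almost surely, for a measurable map $\Psi$.

The law of $\bar U_0$ has no atoms, since $\bar U_0$ determines an exponentially distributed age. Hence $\Psi^{-1}\{u\}$ is a null set for the law of $\bar U_t$. For almost every $u$, this set carries the conditional law given $\bar U_0=u$.
\qed

Section 3 needs only the consistency of $\hat\theta_n$. For completeness we check it for the moment estimator, along the lines of \cite{LXZ}. Let $G=(G_1,G_2)$, where $G_r(\theta)=\EE_\theta\, h^r(\langle\bar U_0,\phi_0\rangle)$.

\begin{theorem}\label{moment}
Let $\theta_0$ be an interior point of $\Theta$, near which $G$ is $C^1$ with nonsingular Jacobian. Suppose that almost surely, for all large $n$, the equation
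\[
G(\theta)=\frac1n\sum_{i=1}^n\big(Y_i,\;Y_i^2-1\big)
\]
has exactly one solution $\hat\theta_n\in\Theta$. Then $\hat\theta_n\to\theta_0$ almost surely.
\end{theorem}
\noindent{\bf Proof.}
The sequence $\bar Y_i=h(\langle\bar U_{t_i},\phi_0\rangle)+\varepsilon_i$ is a factor of an i.i.d.\ sequence, so it is stationary and ergodic. By (\ref{decay}),
\[
|Y_i-\bar Y_i|\le\omega\big(K\rho^i(|U_0|+|\bar U_0|)\big)\to0 .
\]
By the ergodic theorem, the right side of the equation tends to $G(\theta_0)$. The inverse function theorem supplies solutions tending to $\theta_0$, and by uniqueness they are the $\hat\theta_n$.
\qed

\section{Stochastic filtering}
From now on, $\hat\theta_n$ is any $\Theta$-valued estimator that tends to $\theta_0$ in probability.

Fix $j$ and $\theta$. A \emph{history} consists of an initial state $u_0\in\X$ and a finite set $\xi\subset(0,t_j)$ of release times. Let $u_i$ be the state at time $t_i$ given by (\ref{mild}), and let $c_i$ be the number of releases in $I_i=(t_{i-1},t_i)$. Then
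\begin{equation}\label{mass}
|u_i|\le\rho^i|u_0|+\sum_{l=1}^i\rho^{i-l}c_l .
\end{equation}
Write $\Pi_0$ for the law of $U_0$ and $\Poi_\lambda$ for the Poisson law of rate $\lambda$. By Bayes' formula, the posterior law of the history under $\theta$ is
\[
Q^\theta_j(du_0,d\xi)\propto e^{W_\beta}\,\Pi_0(du_0)\Poi_\lambda(d\xi),\qquad
W_\beta=\sum_{i=1}^j\Big[Y_ih(x_i)-\frac12h^2(x_i)\Big],
\]
where $x_i=\langle u_i,\phi_0\rangle$. The filters $\Pi_j$ and $\Pi^n_j$ are the laws of $u_j$ under $Q_j^{\theta_0}$ and $Q_j^{\hat\theta_n}$. Thus $\Pi^n$ solves the recursion (3.6) of \cite{LXZ} and starts from $\Pi_0$, as in Section 4 there.

Put $\kappa_i=|\varepsilon_i|+2H\ge|Y_i|+H$. Moving $x_i$ by at most $r$ changes the $i$th term of $W_\beta$ by at most $\kappa_i\omega(r)$. For $i\in\ZZ$, define
\[
D_i(r)=\sum_{l\ge1}\kappa_{i+l}\,\omega(K\rho^lr),\qquad
\Lambda_i=M\exp\{2H\kappa_i+D_i(1)\}.
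\]
These stationary sequences depend only on the noise $\varepsilon$.

By (A1), $\sum_l\omega(K\rho^lr)$ is finite and tends to $0$ with $r$. The $\kappa_i$ are independent, and $\EE e^{s\kappa_i}\le e^{Cs}$ on each bounded interval of $s\ge0$. Hence $D_i(r)$ has all exponential moments, $\Lambda_i$ has all moments, and $\EE D_i(r)\to0$ as $r\to0$.

The key estimate holds for almost every sample, simultaneously for all $j$, $\theta$ and $u_0$. So the dependence of $\hat\theta_n$ on the data causes no difficulty.

\begin{theorem}\label{dom}
Under $Q_j^\theta(\,\cdot\,|u_0)$:
\begin{itemize}
\item[(i)] the mean measure of $\xi$ has density at most $\Lambda_i$ on $I_i$;
\item[(ii)] $(c_1,\dots,c_j)$ is stochastically dominated by independent Poisson variables with means $\Delta\Lambda_1,\dots,\Delta\Lambda_j$.
\end{itemize}
\end{theorem}
\noindent{\bf Proof.}
Adding a release $\tau\in I_i$ leaves the first $i-1$ terms of $W_\beta$ unchanged. It changes the $i$th by at most $2H\kappa_i$ and, by (\ref{decay}), the sum of the others by at most $D_i(1)$. Mecke's formula \cite[Theorem 4.1]{LP} says that for measurable $F\ge0$,
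\[
\int\sum_{\tau\in\xi}F(\tau,\xi\setminus\{\tau\})\,\Poi_\lambda(d\xi)
=\lambda\iint F(\tau,\xi)\,d\tau\,\Poi_\lambda(d\xi).
\]
Writing $E$ for expectation under $Q^\theta_j(\,\cdot\,|u_0)$, we obtain
\begin{align*}
E\sum_{\tau\in\xi\cap I_i}F(\tau,\xi\setminus\{\tau\})
&=\lambda\int_{I_i}E\big[F(\tau,\xi)\,e^{W_\beta(\xi\cup\{\tau\})-W_\beta(\xi)}\big]d\tau\\
&\le\Lambda_i\int_{I_i}EF(\tau,\xi)\,d\tau .
\end{align*}
Taking $F$ to depend on $\tau$ alone gives (i).

Next let $F$ be the indicator that $c_1,\dots,c_{i-1}$ take prescribed values and $c_i=r$. It follows that the conditional law $(p_r)$ of $c_i$, given the earlier counts, satisfies $(r+1)p_{r+1}\le\Delta\Lambda_ip_r$. Its density with respect to the Poisson law of mean $\Delta\Lambda_i$ is thus nonincreasing, so it is dominated by that law. Successive quantile couplings give (ii).
\qed

We must also check that a wrong parameter cannot push the posterior towards a huge initial mass. This step is trivial when $|U_0|$ is bounded.

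\begin{theorem}\label{init}
$\EE\, Q_j^{\hat\theta_n}(|u_0|>\rho^{-j/2})\to0$ as $n,j\to\infty$. In particular, this holds for $\hat\theta_n\equiv\theta_0$.
\end{theorem}
\noindent{\bf Proof.}
Let $|\theta-\theta_0|\le\eta\le\lambda_0/2$. For $\tau\in I_i$, put
\[
q_\eta(\tau)=\frac{2\eta}{\lambda_0}+\sum_{l\ge i}\kappa_l\,
\omega\Big(\sup_{|y-\beta_0|\le\eta}|g_{t_l-\tau}(y)-g_{t_l-\tau}(\beta_0)|\Big).
\]
Fix $u_0$, and let $Z^\theta(u_0)$ be the total mass of $e^{W_\beta}\Poi_\lambda$. Move the releases from $\beta_0$ to $\beta$ one at a time, and use $d\Poi_\lambda/d\Poi_{\lambda_0}=e^{(\lambda_0-\lambda)t_j}(\lambda/\lambda_0)^{\#\xi}$. This gives
\[
\Big|\log\frac{d(e^{W_\beta}\Poi_\lambda)}{d(e^{W_{\beta_0}}\Poi_{\lambda_0})}\Big|
\le\eta t_j+\sum_{\tau\in\xi}q_\eta(\tau).
\]
Apply Jensen's inequality under each of the two normalized measures. By Theorem \ref{dom}(i),
\[
\Big|\log\frac{Z^\theta(u_0)}{Z^{\theta_0}(u_0)}\Big|\le
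B_j:=\eta t_j+\sum_{i=1}^j\Lambda_i\int_{I_i}q_\eta(\tau)\,d\tau .
\]
By stationarity, $\EE B_j=j\,\zeta(\eta)$, where $\zeta(\eta)=\EE B_1$. Since $q_\eta\le1+2H\kappa_1+D_1(2)$ on $I_1$, dominated convergence gives $\zeta(\eta)\to0$ as $\eta\to0$.

The law of $u_0$ under $Q_j^\theta$ is proportional to $Z^\theta\,\Pi_0$. It is therefore at most $e^{2B_j}$ times the law under $Q_j^{\theta_0}$. The latter is the true posterior of $U_0$, so its mean is $\Pi_0$. Split according to whether $e^{2B_j}\le\rho^{-j/4}$, and use Markov's inequality twice:
\[
\EE\, Q_j^{\hat\theta_n}(|u_0|>\rho^{-j/2})\le
\PP(|\hat\theta_n-\theta_0|>\eta)+\frac{8\zeta(\eta)}{\alpha\Delta}+\rho^{j/4}\,\EE|U_0| .
\]
Let $n,j\to\infty$ and then $\eta\to0$.
\qed

Let $\mathcal A$ be the set of $\phi\in C_b(\X)$ for which there is an $L$ with $|\phi(u+v)-\phi(v)|\le L|u|$ for all $u,v\in\X$. For $i\le j$, let $f^\theta_{i,j}(u)$ be the mean of $\phi(u_j)$ for the filter started from the state $u$ at time $t_i$. That is, the releases in $(t_i,t_j)$ have the Poisson law tilted by the terms $i+1,\dots,j$ of $W_\beta$. Since Poisson increments are independent,
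\begin{equation}\label{mart}
f^\theta_{i,j}(u_i)=E_{Q_j^\theta}\big[\phi(u_j)\,\big|\,u_0,\ \xi\cap(0,t_i)\big].
\end{equation}

\begin{theorem}\label{clean}
Let $\phi\in\mathcal A$ and $|\phi|\le1$. Then:
\begin{itemize}
\item[(i)] $|f^\theta_{i,j}(u)-f^\theta_{i,j}(0)|\le L|u|+D_i(|u|)$;
\item[(ii)] for fixed $m$, the variable $R^n_j=\max_{j-m\le i\le j}|f^{\hat\theta_n}_{i,j}(0)-f^{\theta_0}_{i,j}(0)|$ satisfies $\sup_{j\ge m}\EE R_j^n\to0$ as $n\to\infty$.
\end{itemize}
\end{theorem}
\noindent{\bf Proof.}
(i) Starting from $u$ instead of $0$ adds a measure of mass at most $|u|$ to $u_j$. This changes $\phi(u_j)$ by at most $L|u|$. By (\ref{decay}), it also adds to the exponent a function $J(\xi)$ with $|J|\le D_i(|u|)$. Insert $sJ$ in place of $J$, with $0\le s\le1$. The derivative in $s$ of the mean of a function bounded by $1$ is its covariance with $J$, which is at most $D_i(|u|)$ in absolute value.

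(ii) We have $f^\theta_{i,j}(0)=F_{j-i}(\theta,Y_{i+1},\dots,Y_j)$, where $F_r$ is a ratio of two integrals against $\Poi_1$ on $(0,t_r)$, with positive denominator. The integrands are continuous in the arguments of $F_r$, and locally they are bounded by a constant times $M^{\#\xi}$. So $F_0,\dots,F_m$ are continuous and bounded by $1$. The claim follows because $\hat\theta_n\to\theta_0$ in probability and the variables $|Y_i|\le\kappa_i$ form a tight family.
\qed

The main result follows by stopping two posterior samples when both are almost clean.

\begin{theorem}\label{main}
Assume (A1) and (A2), and let $\hat\theta_n\to\theta_0$ in probability. For every $\phi\in C_b(\X)$,
\begin{equation}\label{strong}
\lim_{n,j\to\infty}\EE\big|\langle\Pi^n_j,\phi\rangle-\langle\Pi_j,\phi\rangle\big|=0 .
\end{equation}
Consequently (\ref{goal}) holds as $n,k\to\infty$, with no relation required between $n$ and $k$.
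\end{theorem}
\noindent{\bf Proof.}
We may assume $|\phi|\le1$. Let $\mathcal G$ be the $\sigma$-field generated by $U_0$, $N$ and $\varepsilon$. Given $\mathcal G$, draw independent histories from $Q_j^{\hat\theta_n}$ and $Q_j^{\theta_0}$, and mark the second with primes.

By Theorem \ref{dom}(ii), we can arrange that $c_i+c_i'\le\nu_i$ for $1\le i\le j$, where, given $\mathcal G$, the $\nu_i$ $(i\in\ZZ)$ are independent Poisson variables with means $2\Delta\Lambda_i$. By (\ref{mass}),
\begin{equation}\label{V}
|u_i|+|u_i'|\le\rho^i(|u_0|+|u_0'|)+V_i,\qquad V_i=\sum_{l\ge0}\rho^l\nu_{i-l}.
\end{equation}
The law of $(\varepsilon_i,\nu_i)_{i\in\ZZ}$ does not depend on $n$ or $j$. It is the law of a factor of an i.i.d.\ sequence, so it is stationary and ergodic. Also $\EE V_0<\infty$.

Suppose first that $\phi\in\mathcal A$. Given $\gamma>0$, choose $\delta>0$ with $L\delta\le\gamma$ and $\PP(D_0(\delta)\le\gamma)>0$. Conditionally on $\varepsilon$, a sufficiently remote tail of the series $V_0$ is at most $\delta/2$ with positive probability. Independently, the finitely many other terms all vanish with positive probability. Hence the events
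\[
C_i=\{V_i\le\delta/2,\ D_i(\delta)\le\gamma\}
\]
have positive probability. By ergodicity, there is an $m$, independent of $n$ and $j$, such that $\PP(C_{j-m}\cup\dots\cup C_j)\ge1-\gamma$. For $j\ge m$, let
\[
T=\min\{i:\ j-m\le i\le j,\ \ |u_i|+|u_i'|\le\delta,\ \ D_i(\delta)\le\gamma\},
\]
with $\min\emptyset=\infty$. By (\ref{V}) and Theorem \ref{init}, $\limsup_{n,j\to\infty}\PP(T=\infty)\le\gamma$.

Given $\mathcal G$, the $D_i(\delta)$ are constants, so $T$ is a stopping time for the pair of histories. By (\ref{mart}) and conditional independence,
\[
f_{i,j}^{\hat\theta_n}(u_i)-f_{i,j}^{\theta_0}(u_i'),\qquad 0\le i\le j,
\]
is a martingale bounded by $2$, with mean $\langle\Pi_j^n-\Pi_j,\phi\rangle$. If $T\le j$, Theorem \ref{clean}(i) bounds its absolute value at time $T$ by $4\gamma+R_j^n$. Optional stopping at $T\wedge j$ yields
\[
|\langle\Pi_j^n-\Pi_j,\phi\rangle|\le4\gamma+R_j^n+2\,\PP(T=\infty\,|\,\mathcal G).
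\]
By Theorem \ref{clean}(ii), the upper limit in (\ref{strong}) is at most $6\gamma$. This proves (\ref{strong}) for $\phi\in\mathcal A$.

Now let $\phi\in C_b(\X)$. The class $\mathcal A$ is an algebra that contains the constants and is closed under truncation. It separates points, since it contains $u\mapsto\arctan\int\psi\,du$ for $\psi\in C[0,1]$. By the Stone--Weierstrass theorem, for any $r,\gamma>0$ there is $\tilde\phi\in\mathcal A$ with $|\tilde\phi|\le1$ and $|\phi-\tilde\phi|\le\gamma$ on the compact set $\{|u|\le r\}$. By (\ref{V}) and Theorem \ref{init},
\[
\limsup_{n,j\to\infty}\EE|\langle\Pi_j^n-\Pi_j,\phi-\tilde\phi\rangle|\le2\gamma+4\,\PP(V_0>r-1).
\]
Letting $r\to\infty$ and $\gamma\to0$ gives (\ref{strong}).

Finally, for any $j_0$, the average in (\ref{goal}) has expectation at most
\[
\frac{4j_0}k+2\sup_{j>j_0}\EE|\langle\Pi_j^n-\Pi_j,\phi\rangle| .
\]
Let $n,k\to\infty$ and then $j_0\to\infty$.
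\qed

\section{Concluding remarks}
For a bounded Dini continuous observation function and an initial mass with finite mean, Poisson domination and optional stopping prove the convergence claimed in \cite{LXZ}. The proof covers point and distributed observations, and every consistent estimator, including that of Theorem \ref{moment}. It also removes the time average.

The Dini condition makes $D_i(r)$ finite, so that one release, or one small residue of chemical, has a bounded effect on the likelihood of all later observations. For merely continuous $h$ this series can diverge, and the bounds in Theorems \ref{dom} and \ref{clean}(i) are lost. We leave that case open.

\end{document}
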